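# Limits of Score Calibration across Survey Cycles under Local Drift with Stationary Increments

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Repeated health surveys often measure a costly covariate in only some cycles. Wang (2023) improved regression estimates by calibrating the measured cycles to all cycles on score functions, assuming a stationary population. This paper determines how far that assumption can be relaxed for a fixed measurement schedule. We consider equally sized independent cycles and drift of the order of the sampling error. An estimator of one coefficient is called safe if its asymptotic mean squared error, averaged over any drift law with stationary increments, is at most that of the estimator using the measured cycles alone. Write the schedule as a sequence of zeros and ones. We prove that a safe estimator can gain efficiency if and only if the consecutive triples of this sequence are not coplanar. In particular, the first measured cycle must be followed by at least two cycles. When it is, a sufficiently long unmeasured history makes nearly the whole calibration gain safely available. For every coplanar schedule we find, up to a power, the best gain when a small loss η is tolerated. It is polynomial, logarithmic or iterated-logarithmic in η. When only the last of C cycles is measured, the exact exponent of η is $2^{1-C}$.

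**Keywords**: Two-phase design, Calibration, Population drift, Admissibility, Stein estimation.

# 1 INTRODUCTION

The US National Health and Nutrition Examination Survey (NHANES) draws a new sample in each cycle, and some examinations are offered in only a few cycles. Wang (2023) treated this as a "Type II" two-phase design, with all cycles as the first phase and the measured cycles as the second. Calibrating on the scores of a working regression then reduces variance. The method assumes an approximately stationary population, and Wang lists change over time among its limitations. The extension to separate surveys by Lu and Wang (2026) likewise assumes a common population.

If the change is unrestricted, nothing can be gained for a scalar parameter without a loss elsewhere. The resulting trade-off was studied by Hodges and Lehmann (1952), Bickel (1984) and Armstrong et al. (2023). Guarantees of no loss are available for the total error of three or more coefficients (Green and Strawderman, 1991; Wang and Lin, 2026), but they do not protect a single log-odds ratio. Other methods model the change, as a time series (Scott and Smith, 1974) or as a random reweighting (Zhang and Rothenhäusler, 2026).

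We assume only that the drift is local and has stationary increments. This allows linear trends, random walks, exchangeable cycle effects, and jumps whose timing is unrelated to the schedule. The closest results concern normal means. Lindley's (1962) shrinkage estimator gives a safe gain for four or more exchangeable means. Gutmann (1982) showed that Stein's effect disappears when each decision must precede all later data. Greenshtein et al. (2014) improved linear filters by empirical Bayes methods in long series. These results do not say which finite schedules permit a safe gain, or what a gain costs in the other schedules.

The main contribution of this paper is to answer both questions for every schedule. The lower bounds apply to all estimators, whether based on calibration, imputation or likelihood. The matching estimators use only the working scores that Wang's method already computes.

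# 2 NOTATION AND MODEL

**Type II Design** There are $C$ independent cycles. Put $a_c=1$ if the covariate $X_2$ is measured in cycle $c$, and $a_c=0$ otherwise. The *schedule* $a$ is fixed, with $1\le B=\sum_c a_c<C$. Let $L=C-1$, $Dv=(v_2-v_1,\dots,v_C-v_{C-1})$ and $d=Da/B$.

Cycle $c$ supplies $n$ independent draws $O$ from a distribution $P_c$. A draw is a primary sampling unit selected with replacement (one per stratum in a stratified design), with its sampled individuals and their weights $w_i$. An unmeasured cycle reveals only $V$, the draw with $X_2$ deleted. Let $\beta_2(P)$ be the coefficient of $X_2$ in the solution of
$$E_P\sum_{i\in O}w_i\{Y_i-\operatorname{expit}(X_i^T\beta)\}X_i=0. \tag{2.1}$$
The target is $\beta_{2,n}=\beta_2(\sum_c a_cP_c/B)$. The *direct estimator* $\hat\beta_2$ solves the sample version of (2.1) in the measured cycles.

Let $u^*(V;\zeta)$ be the weighted score total of a draw when $X_2$ is replaced by a prediction. Here $\zeta$ collects the coefficients of the prediction and working models. Moments below are taken under a reference distribution $P_0$, and we assume the following.

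**(C1)** The covariates and $\sum_{i\in O}w_i$ are bounded, and (2.1) has a solution at $P_0$ with nonsingular derivative. The influence function $\psi(O)$ of $\beta_2$ is not a function of $V$. Put $\sigma^2=E\psi^2$.

**(C2)** Under $P_0$, $\hat\zeta-\zeta_0=O_p(n^{-1/2})$. The function $u^*$ and its first two derivatives in $\zeta$ are bounded near $\zeta_0$. At $\zeta_0$, the vector $\lambda=\operatorname{Var}(u^*)^{-1}\operatorname{Cov}(u^*,\psi)$ exists and is nonzero. Put $\varphi=\lambda^T(u^*-Eu^*)$ and $\tau^2=E\varphi^2$.

**Drift** Let $dP_c=(1+h_c/\sqrt n)\,dP_0$, where each $h_c(O)$ is bounded with mean zero. For any sequence of estimators $T$, define the risk
$$R(T;h)=\lim_{M\to\infty}\limsup_{n\to\infty}E_h\min\{n(T-\beta_{2,n})^2,M\}.$$
The direct estimator has risk $\sigma^2/B$ for every $h=(h_1,\dots,h_C)$.

A random sequence $(\theta_1,\dots,\theta_L)$ is *stationary* if $(\theta_1,\dots,\theta_{L-1})$ and $(\theta_2,\dots,\theta_L)$ have the same law. A *drift law* $\Pi$ is a distribution for $h$, on any finite-dimensional space of such functions, under which $Dh$ is stationary. Only the increments are restricted. We call $T$ *$\eta$-safe* if
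$$\int R(T;h)\,d\Pi(h)\le\sigma^2/B+\eta\quad\text{for every drift law }\Pi, \tag{2.2}$$
and *safe* if this holds with $\eta=0$. The best gain available when there is no drift is
$$\gamma(\eta)=\sup\{\sigma^2/B-R(T;0):T\text{ is }\eta\text{-safe}\}. \tag{2.3}$$

# 3 THE PROPOSED CALIBRATION METHOD AND ITS LIMITS

## 3.1 Estimators Using Differences of Score Totals

**Step 1** Compute the mean $\bar u_c$ of $u^*(V;\hat\zeta)$ in each cycle.

**Step 2** Using consistent estimates of $\lambda$ and $\tau$, form $\hat x_c=\sqrt n\,\hat\lambda^T(\bar u_{c+1}-\bar u_c)/\hat\tau$ for $c=1,\dots,L$.

**Step 3** For a chosen $g:\mathbb R^L\to\mathbb R$, report $T_g=\hat\beta_2-n^{-1/2}\hat\tau g(\hat x)$.

Ordinary calibration corresponds to $g_{\rm lin}(Dv)=\sum_c(a_c/B-1/C)v_c$. Without drift its gain is
$$\Gamma=\tau^2(1/B-1/C).$$
Wang's estimator has this form to first order, with $\lambda$ taken from a person-level regression. Our $\lambda$ minimizes the variance (Montanari, 1987), so that estimator gains at most $\Gamma$. The average risk of $T_{g_{\rm lin}}$ is unbounded over drift laws, by (S.1) below.

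## 3.2 Schedules That Permit a Safe Gain

Call a schedule *coplanar* if the points $(a_c,a_{c+1},a_{c+2})$, $1\le c\le C-2$, lie in one affine plane of $\mathbb R^3$. All theorems assume the model of Section 2, including (C1) and (C2). Proofs are in the Supplementary Materials.

**Theorem 1.**

*(a) If the schedule is coplanar, every safe estimator satisfies $R(T;h)\ge\sigma^2/B$ for all $h$.*

*(b) Otherwise, put $r_j=(d_j,d_{j+1},d_{j+2})^T$, $y_j=(x_j,x_{j+1},x_{j+2})^T$ and $H=\sum_{j=1}^{C-3}r_jr_j^T$, and let*
$$g_0(x)=\frac1{C-3}\sum_{j=1}^{C-3}\frac{r_j^TH^{-1}y_j}{1+y_j^TH^{-1}y_j}. \tag{3.1}$$
*Then $\int R(T_{g_0};h)\,d\Pi(h)<\sigma^2/B$ for every drift law.*

Thus a safe gain requires six cycles. A single measured cycle permits one exactly when it has at least two cycles on each side and $C\ge6$. A permanently adopted measurement permits one exactly when there are at least three cycles without it and three with it. Measuring every second or every third cycle never permits one, however long the survey runs.

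## 3.3 The Price of a Gain in the Other Schedules

Table 1 sorts all schedules into four classes. A *pair* means $(a_c,a_{c+1})$. Write $\log_k$ for the $k$-fold iterated logarithm, with $\log_0t=t$.

Table 1 Classes of measurement schedules

| Class | Description | Examples | $k$ |
|---|---|---|---|
| 1 | At most two distinct pairs | 000001, 010101 | $0$ |
| 2 | A segment, with $C\ge5$, of the repeating pattern 001, 011 or 0011 | 001001, 001100 | $1$ |
| 3 | Not in Class 1, but at most two distinct pairs after deleting the first or the last cycle | 000010, 000011, 100001 | $C-3$ |
| 4 | Not coplanar | 000100, 000111 | Safe gain exists |

**Theorem 2.** *Classes 1–3 are exactly the coplanar schedules. For each such schedule there is $c>0$ such that, for all sufficiently small $\eta>0$,*
$$\frac{c}{\log_k(1/\eta)}\le\gamma(\eta)\le\frac1{\{\log_k(1/\eta)\}^{c}},$$
*with $k$ as in Table 1. The lower bound is attained by estimators $T_g$.*

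For a newly introduced measurement, the power can be found exactly.

**Theorem 3.** *If only the last of $C\ge2$ cycles is measured, then*
$$\lim_{\eta\downarrow0}\frac{\log\gamma(\eta)}{\log\eta}=2^{1-C}.$$

Each additional past cycle therefore contributes a square root when the measured cycle is last, and a logarithm when it is next to last. The upper bounds in Theorems 2 and 3 use only bounded drifts under which all cycles share the same $\beta_2$ to first order.

## 3.4 Recovering the Whole Gain

**Theorem 4.** *Place $J$ unmeasured cycles before a given schedule.*

*(a) If the first measured cycle is followed by at most one cycle, then $\gamma(0)=0$ for every $J$.*

*(b) If it is followed by at least two cycles, then for every $\epsilon>0$ and all sufficiently large $J$, some safe $T_g$ gains at least $(1-\epsilon)\Gamma$ when there is no drift.*

The estimator in (b) moves from (3.1) towards ordinary calibration when the earlier cycles indicate that doing so would have helped.

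# 4 ILLUSTRATION: Schedules in NHANES

Wang's analysis of liver elastography has schedule 0001. It admits no safe gain, and tolerating a loss $\eta$ allows a gain of $\eta^{1/8+o(1)}$. One further cycle, measured or not, gives Class 3 with $k=2$. Two further cycles give Class 4.

Safe gains can be large with few cycles. Suppose that only the middle of $C=2p-1$ cycles is measured, with $p\ge4$, and write $x=Dv$. For a block of $p$ consecutive cycles with mean $\bar v$ and centered sum of squares $S$, the positive-part Lindley correction for cycle $c$ is
$$G_c=\min\{1,2(p-3)/S\}(v_c-\bar v).$$
Let $g$ average the correction for the measured cycle over the $p$ blocks containing it. Averaging over shifts in this way follows Coifman and Donoho (1995). Within a block,
$$\sum_c(G_c^2-2\,\partial G_c/\partial v_c)=-\{2(p-1)-S\}\,1\{S<2(p-3)\}\le0.$$
By (S.1), convexity and stationarity, $T_g$ is safe. Without drift it gains at least
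$$\tau^2p^{-1}E[\{2(p-1)-S\}1\{S<2(p-3)\}],\qquad S\sim\chi^2_{p-1}.$$
This exceeds 61% of $\Gamma$ for seven cycles and 77% for nine.

# 5 DISCUSSION

Under local drift with stationary increments, the schedule alone decides whether pooling can be made safe. A better prediction of $X_2$ increases $\Gamma$, but cannot create a safe gain in a coplanar schedule. Theorems 2 and 3 also show that a small tolerated loss can buy a much larger gain, so pooling may still be worthwhile in those schedules.

The results have limitations. The guarantee averages over the drift law and does not hold for every realized drift. It concerns mean squared error as the number of primary sampling units grows, and does not provide confidence intervals. Cycles are assumed independent and of equal size. Theorem 2 determines the number of logarithms but not the final power, and Theorem 4 may need a long history.

# SUPPLEMENTARY MATERIALS

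Write $\partial_r$ for the derivative along a vector $r$, and $\Lambda g=g^2-2\partial_dg$. The map $g\mapsto\Lambda g$ is convex.

## A.1 The Risk of $T_g$

**Lemma 1.** *Let $g$ be continuous almost everywhere, of at most linear growth, and uniformly Lipschitz along $d$. Put $\theta_c=E\{\varphi(h_{c+1}-h_c)\}/\tau$. Then*
$$R(T_g;h)=\sigma^2/B+\tau^2E\Lambda g(x),\qquad x=\theta+D\varepsilon,\quad\varepsilon\sim N(0,I_C). \tag{S.1}$$

*Proof.* Expand $\bar u_c$ around $\zeta_0$. The leading term in $\hat\zeta-\zeta_0$ is common to all cycles and cancels in $\hat x$. Decompose $\psi$ into the uncorrelated parts $\varphi$ and $\psi-\varphi$. Linearization, contiguity and the central limit theorem give, under $h$,
$$\sqrt n(T_g-\beta_{2,n})\Rightarrow Z'+\tau\{a^T\varepsilon/B-g(\theta+D\varepsilon)\},$$
where $Z'\sim N\{0,(\sigma^2-\tau^2)/B\}$ is independent of $\varepsilon$. Gaussian integration by parts gives $E\{(a^T\varepsilon/B)g\}=E\partial_dg$. ∎

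Under a drift law, $x$ is stationary. For the constructions it therefore suffices to bound $E\Lambda g(x)$ over stationary $x$.

For $1\le\ell\le L$, put $N=L-\ell+1$ and $r_j=(d_j,\dots,d_{j+\ell-1})^T$, and let $U_\ell$ be the span of $r_1,\dots,r_N$. For a positive function $u$ on $\mathbb R^\ell$ that is smooth along $U_\ell$, define
$$g[u](x)=-\frac2N\sum_j(\partial_{r_j}\log u)(x_j,\dots,x_{j+\ell-1}).$$
The function $G=-2\partial_r\log u$ satisfies $G^2-2\partial_rG=4\partial_r^2u/u$, as in Stein (1981). Convexity and stationarity then give
$$E\Lambda g[u](x)\le\frac4N\,E\,\frac{\sum_j\partial_{r_j}^2u}{u}(x_1,\dots,x_\ell). \tag{S.2}$$
All these terms are bounded for the functions $u$ used below.

## A.2 An Inequality for Arbitrary Estimators

When $\theta\in(\mathbb R^m)^L$, directional derivatives act on the first components, so that $\partial_d=\sum_cd_c\,\partial/\partial\theta_{c,1}$.

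**Lemma 2.** *Let $T$ be $\eta$-safe and fix $h^0$. There are an affine family $h(\theta)$, $\theta\in(\mathbb R^m)^L$, containing $h^0$, and a smooth function $b$, such that*
$$R\{T;h(\theta)\}\ge\sigma^2/B+\sigma^2\Lambda b(\theta), \tag{S.3}$$
*and $E\Lambda b(\theta)\le\eta/\sigma^2$ for every bounded stationary $\theta$. For $h^0=0$ one may take $m=1$ and $h(0)=0$. In that case, for $\eta\le1$ and $0<\epsilon<1$,*
$$\sigma^2/B-R(T;0)\le c_\epsilon\|b\|_{L^2([-1,1]^L)}^{1-\epsilon}, \tag{S.4}$$
*where $c_\epsilon$ does not depend on $T$ or $\eta$.*

*Proof.* Put $f_1=\psi/\sigma$ and $f_0=\sigma\{\psi-E(\psi\mid V)\}/E\operatorname{Var}(\psi\mid V)$. Then $E\psi f_1=E\psi f_0=\sigma$ and $E(f_0\mid V)=0$. Let $q_1=f_1-f_0$, and let $q_2,\dots,q_m$ span the increments of $h^0$. Fix an unmeasured cycle $c_0$. Define $\delta\in(\mathbb R^m)^C$ by $D\delta=\theta$ and $\delta_{c_0}=0$, and set
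$$h_c(\theta)=h^0_{c_0}+\mu f_0+\sum_{i=1}^m\delta_{c,i}q_i,\qquad\mu=\sum_ca_c\delta_{c,1}/B.$$
This family contains $h^0$, and a stationary $\theta$ gives a drift law. If $h^0=0$ and $m=1$, then $E\psi h_c=\sigma\mu$ in every cycle, so the cycles share $\beta_2$ to first order.

A unit step along $d$ adds $f_{a_c}/B$ to $h_c$. This leaves the law of the unmeasured cycles' data unchanged, so the limiting Fisher information along $d$ is $B\cdot B^{-2}=1/B$. The standardized target $t(\theta)=\sum_ca_cE[\psi\{h_c(\theta)-h_c(0)\}]/(\sigma B)$ has $\partial_dt=1/B$.

The risk at $h(0)$ is finite, so the standardized error of $T$ is tight there. Along a subsequence it converges jointly with the score for $\theta$ to a pair $(Z,W)$. Here $Z$ is in units of $\sigma$, $E_0Z^2<\infty$ and $W\sim N(0,\Sigma)$. By local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Theorems 7.2 and 6.6), the limit under $\theta$ is this law tilted by $\exp(\theta^TW-\theta^T\Sigma\theta/2)$.

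Put $b(\theta)=t(\theta)-E_\theta Z$. By the Cauchy–Schwarz inequality, $b$ is smooth and each derivative is bounded on compact sets in terms of $E_0Z^2$. The Cramér–Rao inequality along $d$ gives
$$R/\sigma^2\ge E_\theta(Z-t)^2\ge b^2+B(1/B-\partial_db)^2\ge1/B+\Lambda b.$$
This is (S.3), and (2.2) then bounds $E\Lambda b$.

For $h^0=0$, the gain is at most $2\sigma^2|\partial_db(0)|$. On the cube, Sobolev embedding and interpolation give
$$|\nabla b(0)|\le c\|b\|_{L^2}^{1-s/r}\|b\|_{H^r}^{s/r}\qquad\text{for integers }r>s>L/2+1.$$
Since $E_0Z^2\le1/B+1/\sigma^2$, the last factor is bounded uniformly in $T$. Taking $r$ large proves (S.4). ∎

## A.3 The Classes of Schedules

**Lemma 3.**

*(i) A schedule is not coplanar exactly when $U_3=\mathbb R^3$.*

*(ii) For all $\ell$, coplanar schedules have $\dim U_\ell\le2$ and Class 1 schedules have $\dim U_\ell=1$. In Classes 2 and 3, $U_2=\mathbb R^2$.*

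*(iii) In Class 3, after reversing time if necessary, $U_\ell$ is a plane containing the last coordinate vector $e_\ell$, for $2\le\ell\le L-1$.*

*(iv) Classes 1–3 are exactly the coplanar schedules.*

*Proof.* The vectors $Br_j$ are the differences of consecutive $\ell$-tuples of $a$. This proves (i). It also shows that $U_2=\mathbb R^2$ exactly when at least three distinct pairs occur.

If the triples are coplanar, $d$ satisfies a nontrivial recurrence $\alpha_0d_i+\alpha_1d_{i+1}+\alpha_2d_{i+2}=0$. For any $\ell$ with $N>2$, its shifts give $N-2$ independent relations among the $r_j$. Collinear pairs similarly give $N-1$ relations. This proves (ii).

In Class 3 we may assume that $\alpha_0d_i+\alpha_1d_{i+1}=0$ holds for $i\le L-2$ and fails for $i=L-1$. If $\alpha_1=0$, then $d_1=\dots=d_{L-2}=0\ne d_{L-1}$, so $U_\ell$ is spanned by $e_{\ell-1}$ and $e_\ell$. Otherwise $d=d_1(1,q,\dots,q^{L-1})+\kappa e_L$ with $\kappa\ne0$. Here $d_1\ne0$, since the schedule is not in Class 1. Then $U_\ell$ is spanned by $(1,q,\dots,q^{\ell-1})$ and $e_\ell$. This proves (iii).

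Classes 1–3 are clearly coplanar, and all schedules with $C\le4$ are in Class 1 or 3. For $C\ge5$, coplanar triples lie in one of the 20 planes spanned by vertices of the cube.

- The six faces, and four of the six diagonal planes, have equations that omit the first or third coordinate. They give Class 1 or 3.
- The diagonal planes $a_c=a_{c+2}$ and $a_c+a_{c+2}=1$ give the patterns 01 and 0011.
- The triangles $\{001,010,100\}$ and $\{011,110,101\}$ give the patterns 001 and 011.
- The other six triangles are $\{000,110,101\}$ and $\{000,011,110\}$, up to reversal and complementation. None contains all the triples of a nonconstant schedule with $C\ge5$. ∎

## A.4 Lower Bounds on Risk

**Lemma 4.** *Let the schedule be coplanar, with $k$ as in Table 1. Suppose that $b$ is smooth on $(\mathbb R^m)^L$ and $E\Lambda b(\theta)\le\eta$ for every bounded stationary $\theta$. For small $\eta>0$, the integral of $b^2$ over any unit cube is at most $\{\log_k(1/\eta)\}^{-c}$. The constant $c>0$ and the threshold for $\eta$ depend only on $m$ and the schedule.*

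*Proof.* We isolate short runs of drift between large random increments, and then induct on the length of the run.

**Step 1: averaging over large increments.** Let $\xi_1,\dots,\xi_L$ be independent in $\mathbb R^m$, with a common smooth, compactly supported density $\rho$ of finite Fisher information. For an interval $I\subset\{1,\dots,L\}$, let $\theta^I(y)$ equal $y$ on $I$ and $K\xi_c$ elsewhere. Put $b_I(y)=Eb\{\theta^I(y)\}$, and let $d_I$ be the restriction of $d$ to $I$.

Let $s=-\sum_{c\notin I}d_c\,\partial_1\log\rho(\xi_c)$, which has mean zero. Integration by parts gives
$$E\Lambda b\{\theta^I(y)\}=b_I^2-2\partial_{d_I}b_I+\operatorname{Var}b-\frac2K\operatorname{Cov}(b,s)\ge b_I^2-2\partial_{d_I}b_I-\frac{Es^2}{K^2}.$$
Fix $K$ so large that $Es^2/K^2\le\eta$ for every $I$.

**Step 2: a periodic drift.** Fix $\ell\le L$ and $x\in(\mathbb R^m)^\ell$. Repeat $(x_1,\dots,x_\ell,K\xi_1,\dots,K\xi_L)$ periodically, and read a window of length $L$ at a uniformly random phase. The result is bounded and stationary.

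Each of the $\ell+L$ windows has the law of some $\theta^I(y)$. In $N$ of them, $y=x$ and the vectors $d_I$ are $r_1,\dots,r_N$. In the others, $y$ is empty or is a proper prefix or suffix of $x$. Hence, for every $x$,
$$\sum_{\text{windows}}(b_I^2-2\partial_{d_I}b_I)(y)\le4L\eta. \tag{S.5}$$

**Step 3: cutoffs.** We use the vanishing capacity behind admissibility in one and two dimensions (Stein, 1956; Brown, 1971). Given a unit cube and a subspace $\mathcal U$ of dimension one or two, let $z$ be the coordinate along $\mathcal U$, measured from the center of the cube. Let $\chi$ be the product of $\min\{1,\log_+(M^2/|z|)/\log M\}$ and a fixed cutoff in the orthogonal directions.

For large $M$, $\chi$ equals one on the cube, has bounded gradient, and is supported on $O(M^4)$ unit cubes. For fixed $r\in\mathcal U$, the integral $\int(\partial_r\chi)^2$ is $O(1/M)$ in dimension one and $O(1/\log M)$ in dimension two. For smooth $f$,
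$$\int(f^2-2\partial_rf)\chi^2=\int(f^2\chi^2+4f\chi\,\partial_r\chi)\ge\frac12\int f^2\chi^2-8\int(\partial_r\chi)^2. \tag{S.6}$$

**Step 4: Classes 1 and 3.** Put $\eta_0=\eta$. Suppose that a small $\eta_{\ell-1}\ge\eta$ bounds the integral of $b_I^2$ over every unit cube whenever $1\le|I|<\ell$. Integrate (S.5) against $\chi^2$, taking $\mathcal U=U_\ell$ in the first components.

The empty window contributes a nonnegative term. Each proper prefix or suffix contributes at least $-O(M^4\eta_{\ell-1}^{1/2})$, by the identity in (S.6) and the Cauchy–Schwarz inequality. Apply the inequality in (S.6) to the other windows. For $|I|=\ell$ this gives
$$\int_{\rm cube}b_I^2\le16\sum_j\int(\partial_{r_j}\chi)^2+O(M^4\eta_{\ell-1}^{1/2}).$$
With $M=\eta_{\ell-1}^{-1/16}$, we may therefore take
$$\eta_\ell=O(\eta_{\ell-1}^{1/16})\ \text{ if }\dim U_\ell=1,\qquad\eta_\ell=O\{1/\log(1/\eta_{\ell-1})\}\ \text{ if }\dim U_\ell=2.$$
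In Class 1 the second case never occurs. In Class 3 it occurs for $2\le\ell\le L-1$, which is $C-3$ times. At $\ell=L$ we have $b_I=b$.

**Step 5: Class 2.** The periodic extension of $d$ satisfies $d_i+d_{i+1}+d_{i+2}=0$ or $d_i+d_{i+2}=0$. Its shifts, restricted to $\{1,\dots,L\}$, thus span a plane $\mathcal U$. Take $\ell=L$ in (S.5). As a function of $x$, every derivative there is a derivative along one of these shifts. So (S.6) applies to all the terms at once, giving
$$\int_{\rm cube}b^2=O(1/\log M+M^4\eta).$$
Take $M=\eta^{-1/8}$. ∎

*Proof of Theorem 1(a).* If $T$ is safe, the function $b$ of Lemma 2 satisfies the hypothesis of Lemma 4 for every $\eta>0$. Hence $b\equiv0$, and (S.3) gives the claim at the arbitrary point $h^0$. ∎

*Proof of the upper bound in Theorem 2.* Combine Lemma 4 with (S.4). ∎

## A.5 Constructions for Theorems 1 and 2

*Proof of Theorem 1(b).* By Lemma 3, $H$ is invertible. Put $Q=y^TH^{-1}y$ and $u=(1+Q)^{-1/4}$ on $\mathbb R^3$, so that $g_0=g[u]$. In the coordinates $H^{-1/2}y$, the operator $\sum_j\partial_{r_j}^2$ is the Laplacian. Evaluating $Q$ at $(x_1,x_2,x_3)$, inequality (S.2) becomes
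$$E\Lambda g_0(x)\le-E\omega(x),\qquad\omega=\frac{Q+6}{(C-3)(1+Q)^2}>0. \tag{S.7}$$
Lemma 1 completes the proof. ∎

*Proof of the lower bound in Theorem 2.* For Class 1, take $g=c\eta\tanh(d^Tx)$ with $c$ small. Then $\Lambda g\le c^2\eta^2$ everywhere, and $-E\Lambda g(D\varepsilon)$ is positive and of order $\eta$.

For Class 3, put $\mathcal Q_1=\mathbb R$. For $\ell=2,\dots,L-1$ we construct a neighborhood $\mathcal Q_\ell$ of $0\in\mathbb R^\ell$ and a constant $c_\ell>0$ with the following property. For every small $\epsilon>0$ there is $g_\ell$ such that, for all stationary $x$,
$$E\Lambda g_\ell(x)\le\epsilon\,p_{\ell-1}-\frac{c_\ell\,p_\ell}{\log(1/\epsilon)},\qquad p_\ell=\Pr\{(x_1,\dots,x_\ell)\in\mathcal Q_\ell\}. \tag{S.8}$$

By Lemma 3(iii), we can write $\sum_jr_jr_j^T=v_1v_1^T+v_2v_2^T$ with $v_2$ parallel to $e_\ell$. Use coordinates $y=sv_1+tv_2+z$ with $z\perp U_\ell$, so that $\sum_j\partial_{r_j}^2=\partial_s^2+\partial_t^2$. The first $\ell-1$ entries of $y$ do not depend on $t$. They therefore lie in $\mathcal Q_{\ell-1}$ whenever $|s|,|z|<\kappa$, for some $0<\kappa\le1$.

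Let $\nu$ be a smooth probability density supported in $(-\kappa,\kappa)^2$ with $\nu(0)>0$. Put $\nu_\epsilon(s,t)=\epsilon\nu(s,\epsilon t)$, and define
$$f=-(2\pi)^{-1}\log|\cdot|*(\nu-\nu_\epsilon),\qquad\text{so that }(\partial_s^2+\partial_t^2)f=\nu_\epsilon-\nu.$$
We have $|f|\le K\log(1/\epsilon)$ for a constant $K$. Within radius $4/\epsilon$ this holds because both densities are bounded and supported within radius $2/\epsilon$. Beyond that radius, the equal masses cancel the logarithmic growth.

Set $u=1+1\{|z|<\kappa\}f/\{2K\log(1/\epsilon)\}$, which lies in $[1/2,3/2]$. Then
$$\frac{(\partial_s^2+\partial_t^2)u}{u}\le1\{|z|<\kappa\}\frac{\nu_\epsilon-\nu/3}{K\log(1/\epsilon)}.$$
Now (S.2) gives (S.8) for $g_\ell=g[u]$ and $\mathcal Q_\ell=\{|z|<\kappa,\ \nu(s,t)>\nu(0)/2\}$.

Put $\epsilon_1=\eta/\tau^2$ and $\epsilon_\ell=c_\ell/\log(1/\epsilon_{\ell-1})$, and build $g_\ell$ with $\epsilon=\epsilon_{\ell-1}$. Let $g$ be the average of $g_2,\dots,g_{L-1}$. The bounds (S.8) telescope, so by convexity
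$$E\Lambda g\le(\epsilon_1-\epsilon_{L-1}p_{L-1})/(L-2).$$
Thus $T_g$ is $\eta$-safe. Without drift, $p_{L-1}$ is a positive constant, and $\epsilon_{L-1}$ is of order $1/\log_{C-3}(1/\eta)$.

For Class 2, use $g_2$ alone. Its construction needs only $U_2=\mathbb R^2$. ∎

## A.6 Proof of Theorem 3

Here $d=e_L$. Multiplying $\eta$ by a constant does not affect the limit, so we omit the factors $\sigma^2$ and $\tau^2$.

*Construction.* Let $J\in\{0,\dots,L-1\}$ count the consecutive terms $x_{L-1},x_{L-2},\dots$ that lie in $(-1,1)$. Put $\epsilon_j=\eta^{2^{-j-1}}$ for $j\ge0$ and $\epsilon_{-1}=0$. Define
$$g(x)=\epsilon_J\max\{-1,\min(1,x_L)\}.$$
Let $p_j$ be the probability that $j$ given consecutive terms lie in $(-1,1)$. For small $\eta$ we have $2(\epsilon_j-\epsilon_{j-1})\ge\epsilon_j$. Stationarity then gives
$$E\Lambda g\le\sum_{j=0}^{L-1}\epsilon_j^2p_j-2\sum_{j=0}^{L-1}(\epsilon_j-\epsilon_{j-1})p_{j+1}\le\eta-\eta^{2^{-L}}p_L.$$
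Without drift $p_L>0$, so $\gamma(\eta)\ge c\eta^{2^{-L}}$.

*Converse.* Take $b$ from Lemma 2 with $h^0=0$, and write $b_j=b_{\{L-j+1,\dots,L\}}$. In (S.5), windows with $L\notin I$ have $d_I=0$ and contribute nonnegative terms. Hence
$$A_\ell(x_1,\dots,x_\ell):=4L\eta-\sum_{j\le\ell}(b_j^2-2\partial_jb_j)(x_1,\dots,x_j)\ge0,\qquad0\le\ell\le L.$$
As a function of $x_\ell$, therefore, $b_\ell$ satisfies $b_\ell^2-2b_\ell'\le A_{\ell-1}$ on the whole line. This forces $b_\ell^2\le A_{\ell-1}$, since otherwise $b_\ell$ would become infinite at a finite point to the right or left. This is the argument of Hodges and Lehmann (1951).

Let $\bar A_\ell$ be the average of $A_\ell$ over $[-1,1]^\ell$. Integrating the derivative and applying Jensen's inequality gives
$$\bar A_\ell\le\bar A_{\ell-1}+2\bar A_{\ell-1}^{1/2}.$$
So $\bar A_{L-1}=O(\eta^{2^{1-L}})$. Since $b=b_L$, it follows that $\|b\|_{L^2([-1,1]^L)}=O(\eta^{2^{-L}})$. Apply (S.4) and let $\epsilon\downarrow0$. ∎

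## A.7 Proof of Theorem 4

In case (a), every triple has first coordinate zero, so Theorem 1(a) applies.

In case (b), first prefix at least three unmeasured cycles, obtaining a core schedule of $C_0$ cycles. Its triples include $(0,0,0)$, $(0,0,1)$, $(0,1,*)$ and $(1,*,*)$, so it is not coplanar. Let $g_0$, $\omega$ and $g_{\rm lin}$ refer to the core, and let $E_0$ denote expectation without drift.

Fix $\epsilon'>0$. Put $g_1=g_0+\chi(g_{\rm lin}-g_0)$, where $\chi$ is a wide smooth cutoff with compact support. By dominated convergence, we can choose $C_0$ and then $\chi$ so that
$$E_0\Lambda g_1\le-1/B+\epsilon'.$$
The function $F=\Lambda g_0-\Lambda g_1$ is continuous with compact support, so $F^2\le2A\omega$ for some $A>0$. If $E_0F\le0$, then $g_0$ already suffices. Assume that $E_0F>0$.

Prefix $M(C_0-1)$ further unmeasured cycles. Split $x$ into $M+1$ blocks of length $C_0-1$. Let $F_0,\dots,F_M$ be the values of $F$ on these blocks, going backwards from the core. Define
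$$S=\max_{0\le r\le M}\sum_{j=1}^rF_j,\qquad q=\min(1,S/A),\qquad g=(1-q)g_0+qg_1.$$
This switch uses Page's (1954) cumulative sum, in the spirit of prediction without loss (Kapralov and Panigrahy, 2011). It depends only on coordinates where $d_c=0$. Hence $\partial_dq=0$ and $\Lambda g\le\Lambda g_0-qF_0$.

Let $S'=\max_{0\le r\le M}\sum_{j=0}^{r-1}F_j$. It has the same law as $S$ by stationarity, and $S'\le(S+F_0)_+$. The function $\Phi(t)=\int_0^t\min(1,s_+/A)\,ds$ is nondecreasing, vanishes for $t\le0$, and has a $1/A$-Lipschitz derivative. Therefore
$$0=E\Phi(S')-E\Phi(S)\le E(qF_0)+\frac{EF_0^2}{2A}\le E(qF_0)+E\omega.$$
Together with (S.7), this gives $E\Lambda g\le0$ for every stationary $x$. So $T_g$ is safe.

Without drift, the $F_j$ are bounded, stationary and 1-dependent, with positive mean. Thus $q\to1$ in probability as $M\to\infty$, and $\limsup_ME_0\Lambda g\le E_0\Lambda g_1$. The gain is eventually at least $\tau^2(1/B-2\epsilon')$, and any further earlier cycles can be ignored. Since $\Gamma<\tau^2/B$, a small $\epsilon'$ gives the result. ∎
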